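# Keyless authentication over arbitrarily varying quantum channels and tensor-stable positive maps

Claude

*Autonomous unpublished manuscript*

## Abstract

In authenticated communication, the receiver must decode correctly when there is no attack, and must decode correctly or reject when there is one. We study this task, without a shared key, over finite-dimensional quantum channels with a jammer who may entangle her inputs across channel uses. The capacity for quantum messages is zero if a single-letter semidefinite program is feasible. Otherwise it equals the quantum capacity of the unattacked channel. For classical messages we obtain single-letter tests for positive capacity when the input is classical, when it is a qubit, and when the unattacked channel is distillable. The first case settles a problem left open by Warsi and Dasgupta. The qubit test is valid in all dimensions if and only if every tensor-stable positive map is completely positive or completely copositive, a question that we do not resolve. Both capacities can be superactivated. Each is either zero or equal to its unattacked value, even when the adversary causally receives quantum side information.

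## I. Introduction

A receiver who shares no key with the sender can trust a message only if the channel itself prevents forgery. Warsi and Dasgupta [1] studied this for a finite family of classical-quantum channels, in which one state $s_0$ is legitimate. Their channel state is fixed for the whole block, and their decoder intersects one projector for each illegitimate state. They left open the case in which the state changes at every use. The decoder then faces exponentially many alternatives, and a continuum if the jammer is quantum.

Consider first the classical answer. For a channel $W(y|x,s)$, Kosut and Kliewer [2] showed that the authentication capacity is zero if there are distributions $q_{x'}$ with

$$\sum_s q_{x'}(s)\,W(y|x,s)=W(y|x',s_0)\quad\text{for all }x,x',y. \tag{1}$$

Otherwise it is the Shannon capacity of $W(\cdot|\cdot,s_0)$. Thus authentication is free unless the jammer can overwrite the input.

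For the quantum problem, a *jammed channel* is a channel $\mathcal W_{AE\to B}$ together with a state $\sigma_0$ on $E$. Alice controls $A$, the jammer controls $E$, and Bob receives $B$. The *nominal channel* is $\mathcal N:=\mathcal W(\cdot\otimes\sigma_0)$, with classical capacity $C(\mathcal N)$ and quantum capacity $Q(\mathcal N)$. Over $n$ uses the jammer may input any state on $E^n$. She knows the code, and she may know the classical message or be entangled with the quantum one. The authentication capacities $C_{\rm Auth}$ and $Q_{\rm Auth}$ are defined in Section IV.

Condition (1) has two natural quantum versions.

**Definition 1.** $\mathcal W$ is *$n$-overwritable* if for every state $\rho'$ on $A^n$ there is a state $\sigma$ on $E^n$ such that

$$\mathcal W^{\otimes n}(\rho\otimes\sigma)=\mathcal N^{\otimes n}(\rho')\quad\text{for all states }\rho. \tag{2}$$

An *overwriting map* is a linear map $\mathcal T_{A\to E}$ such that

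$$\mathcal W(\rho\otimes\mathcal T(\rho'))=\mathcal N(\rho')\quad\text{for all states }\rho,\rho'. \tag{3}$$

The literal translation of (1) is $1$-overwritability, and it gives the wrong answer. A jammer may be able to forge every product codeword but not an entangled one. Nor does any fixed $n$ suffice, even for qubit inputs. Section VI gives examples.

We write CP for completely positive. A map is co-CP if its composition with the transposition $\theta$ is CP. A map is *tensor-stable positive* if all its tensor powers are positive, and such a map is *non-trivial* if it is neither CP nor co-CP [5].

We call $\mathcal N$ *distillable* if, in every dimension, the identity map is a limit of maps $\sum_i\mathcal D_i\circ\mathcal N^{\otimes n}\circ\mathcal E_i$ with $\mathcal D_i,\mathcal E_i$ CP. This holds if $Q(\mathcal N)>0$. It also holds if the Choi state of $\mathcal N$ has distillable entanglement, since local Kraus operators on a Choi state correspond to pre- and post-composition.

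Our main result is the following.

**Theorem 1 (Authentication capacities).** *Let $\mathcal W$ be a finite-dimensional jammed channel.*

*(a) If $\mathcal W$ has a CP overwriting map, then $Q_{\rm Auth}=0$. Otherwise $Q_{\rm Auth}=Q(\mathcal N)$.*

*(b) If $\mathcal W$ is $n$-overwritable for every $n$, then $C_{\rm Auth}=0$. Otherwise $C_{\rm Auth}=C(\mathcal N)>0$.*

*(c) If the input $A$ is classical, or if $\mathcal N$ is distillable, then $C_{\rm Auth}=0$ exactly when there is a CP overwriting map. If $\dim A=2$, then $C_{\rm Auth}=0$ exactly when there is a CP or a co-CP overwriting map.*

Equation (3) is linear in the Choi matrix of $\mathcal T$. The tests in (a) and (c) are therefore semidefinite programs on a single channel use. Extending (c) to every channel is equivalent to a question of Müller-Hermes, Reeb and Wolf [5].

**Theorem 2.** *For each $d$, the following are equivalent.*

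*(i) Every jammed channel with $\dim A\le d$ and $C_{\rm Auth}=0$ has a CP or a co-CP overwriting map.*

*(ii) There is no non-trivial tensor-stable positive map with input dimension at most $d$.*

Both theorems rest on the next lemma. In (2), the state $\sigma$ may depend on $\rho'$ nonlinearly and may be chosen separately for each $n$. The lemma extracts one linear map from all these attacks.

**Lemma 1.** *Let $\mathcal W$ be $n$-overwritable for every $n$.*

*(i) If $\mathcal N$ is distillable, then $\mathcal W$ has a CP overwriting map.*

*(ii) If $\mathcal W$ has neither a CP nor a co-CP overwriting map, then there is a non-trivial tensor-stable positive map with input $A$.*

The second ingredient is a coding theorem, Theorem 3. It shows that each capacity is zero or full, even against an adversary who causally receives quantum side information from the channel.

### A. Comparison with previous works

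For classical channels, the zero-or-full dichotomy is due to Kosut and Kliewer [2]. Bakshi, Prabhakaran, Dey and Kosut [4] proved it for adversaries who see past outputs. Our code for classical messages is a quantum version of the construction in [3], [4], which appends a short unforgeable tag to an ordinary codeword. Our beacons (Definition 3) correspond to their witnesses against distribution-overwritability.

Jammed quantum channels were studied for reliable communication by Boche, Deppe, Nötzel and Winter [6]. We borrow their use of a matrix tail bound to shorten a key.

Quantum authentication with a shared key originates in [7], and [11] discusses it over noisy channels. Lemma 3 is an operator form of the total authentication property of unitary designs [8]–[10], and our reuse of a key follows the idea of key recycling [9], [11]. The keyless schemes of [12] bound the adversary's computation, which we do not.

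The idea that distillation upgrades tensor-stable positivity to complete positivity comes from [5]. We apply it to a map defined only on a subspace. Plávala, Gühne and Quintino [13] proved a related statement about incompatible qubit measurements.

By [5], a non-trivial tensor-stable positive map would imply bound entanglement with negative partial transpose. The existence of such entanglement was recently announced [14]. To our knowledge, the question about maps remains open.

Section II collects notation and known results, and Section III proves Lemma 1. Section IV contains the coding theorem. Section V proves Theorems 1 and 2, and Section VI gives applications.

## II. Notations and Facts

All Hilbert spaces are finite-dimensional and logarithms are in base 2. We write $\mathcal L(A)$ for the operators on $A$, $\mathbb M_k$ for the $k\times k$ matrices, $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled state. A *test* is an operator $0\preceq T\preceq\mathbb I$. An input is *classical* if the channel begins by measuring it in a fixed basis. We put

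$$\Delta_\lambda(X):=\lambda X+(1-\lambda)\mathrm{Tr}[X]\,\pi .$$

As in [18], $C(\mathcal N)$ is defined with maximal error and $Q(\mathcal N)$ with error in diamond norm. The diamond norm of a Hermiticity-preserving map is attained on a pure state of the input and a reference.

**Fact 1 (Arveson's extension theorem [15]).** Let $\mathcal O\subseteq\mathcal L(E)$ be a subspace that contains $\mathbb I$ and is closed under adjoints. Let $\phi:\mathcal O\to\mathcal L(A)$ be CP, meaning that $\mathrm{id}_k\otimes\phi$ is positive on $\mathbb M_k\otimes\mathcal O$ for all $k$. Then $\phi$ extends to a CP map on $\mathcal L(E)$.

**Fact 2 ([5, Theorems 1 and 2]).** There is no non-trivial tensor-stable positive map with input dimension 2. For every $n$, there is a map $\mathcal P:\mathbb M_2\to\mathbb M_2$, neither CP nor co-CP, such that $\mathcal P$ and $\mathcal P^{\otimes n}$ are positive.

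**Fact 3 (Pauli mixing [16]).** There is a family of at most $2^{3s}$ Clifford unitaries on $s$ qubits, indexed by $SL_2(\mathbb F_{2^s})$, with the following property. If $U$ is uniform in the family and $P\ne\mathbb I$ is a Pauli operator, then $U^\dagger PU$ is, up to sign, a uniform non-identity Pauli operator.

**Fact 4 (Matrix Chernoff bound [17]).** Let $0\preceq X_i\preceq r\mathbb I$ be independent random $D\times D$ matrices, and let $u\ge6\|\sum_i\mathbb EX_i\|$. Then $\Pr\{\|\sum_iX_i\|\ge u\}\le D\,2^{-u/r}$.

**Fact 5 (Gilbert–Varshamov bound).** For every $b\ge1$ there is a binary code with $2^b$ words, length $N=6b$ and minimum distance at least $N/4$.

## III. Proof of Lemma 1

### A. Construction of the map $\phi$

Let $A'$ be a copy of $A$, and define two channels with output $A'B$:

$$\mathcal J(\sigma):=(\mathrm{id}_{A'}\otimes\mathcal W)(\Phi_{A'A}\otimes\sigma),\qquad \mathcal K(\rho'):=\pi_{A'}\otimes\mathcal N(\rho').$$

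Here $\mathcal J^{\otimes n}(\sigma)$ is the Choi state of $\mathcal W^{\otimes n}(\cdot\otimes\sigma)$. Likewise, $\mathcal K^{\otimes n}(\rho')$ is the Choi state of the constant channel with value $\mathcal N^{\otimes n}(\rho')$. Hence (2) is equivalent to

$$\mathcal J^{\otimes n}(\sigma)=\mathcal K^{\otimes n}(\rho'), \tag{4}$$

and (3) is equivalent to $\mathcal J\circ\mathcal T=\mathcal K$.

Let $\mathcal O\subseteq\mathcal L(E)$ be the range of the adjoint $\mathcal J^\dagger$. It contains $\mathbb I$ and is closed under adjoints. Define $\phi:\mathcal O\to\mathcal L(A)$ by

$$\phi(\mathcal J^\dagger(H)):=\mathcal K^\dagger(H).$$

This is well defined. Indeed, if $\mathcal J^\dagger(H)=0$, then (4) with $n=1$ gives $\mathrm{Tr}[\rho'\mathcal K^\dagger(H)]=0$ for every state $\rho'$.

### B. Proof for the properties of $\phi$

*Tensor powers.* Let $X\in\mathcal O^{\otimes n}$ be positive semidefinite, and write $X=(\mathcal J^\dagger)^{\otimes n}(H)$. For any state $\rho'$, take $\sigma$ as in (4). Then

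$$\mathrm{Tr}[\rho'\phi^{\otimes n}(X)]=\mathrm{Tr}[H\,\mathcal K^{\otimes n}(\rho')]=\mathrm{Tr}[H\,\mathcal J^{\otimes n}(\sigma)]=\mathrm{Tr}[\sigma X]\ge0. \tag{5}$$

Thus $\phi^{\otimes n}$ is positive on $\mathcal O^{\otimes n}$ for every $n$.

*Extension.* If $\phi$ is CP, Fact 1 gives a CP extension $\tilde\phi$ with $\tilde\phi\circ\mathcal J^\dagger=\mathcal K^\dagger$. Then $\tilde\phi^\dagger$ is a CP overwriting map. If $\theta\circ\phi$ is CP, we extend that map, compose with $\theta$ again and take the adjoint. This gives a co-CP overwriting map.

*Proof of (i).* The map $\alpha(H):=\mathcal J^\dagger(\mathbb I_{A'}\otimes H)$ is CP, takes values in $\mathcal O$, and satisfies $\phi\circ\alpha=\mathcal N^\dagger$.

Fix $k$. Taking adjoints in the definition of distillability shows that $\mathrm{id}_k$ is a limit of maps

$$\Psi=\sum_i\mathcal E_i^\dagger\circ(\mathcal N^\dagger)^{\otimes n}\circ\mathcal D_i^\dagger .$$

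On $\mathbb M_k\otimes\mathcal O$ we have

$$\Psi\otimes\phi=\sum_i(\mathcal E_i^\dagger\otimes\mathrm{id})\circ\phi^{\otimes(n+1)}\circ\big((\alpha^{\otimes n}\circ\mathcal D_i^\dagger)\otimes\mathrm{id}\big).$$

The rightmost map sends positive elements of $\mathbb M_k\otimes\mathcal O$ to positive elements of $\mathcal O^{\otimes(n+1)}$. By (5), $\Psi\otimes\phi$ is positive, and so is the limit $\mathrm{id}_k\otimes\phi$. Since $k$ was arbitrary, $\phi$ is CP, and the extension step applies.

*Proof of (ii).* By the extension step, neither $\phi$ nor $\theta\circ\phi$ is CP. Hence there is a positive semidefinite

$$X=\sum_{i,j}|i\rangle\langle j|\otimes X_{ij}\in\mathbb M_{k_1}\otimes\mathcal O\quad\text{with}\quad(\mathrm{id}\otimes\phi)(X)\not\succeq0 .$$

By Choi's theorem, $\alpha_1(|i\rangle\langle j|):=X_{ij}$ defines a CP map into $\mathcal O$, and $\phi\circ\alpha_1$ is not CP. In the same way there is a CP map $\alpha_2:\mathbb M_{k_2}\to\mathcal O$ such that $\phi\circ\alpha_2$ is not co-CP.

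For $H\in\mathbb M_{k_1+k_2}$ with diagonal blocks $H_1,H_2$, put $\beta(H):=\alpha_1(H_1)+\alpha_2(H_2)$. This map is CP with values in $\mathcal O$. By (5), $(\phi\circ\beta)^{\otimes n}=\phi^{\otimes n}\circ\beta^{\otimes n}$ is positive for every $n$. Restricting to the two blocks shows that $\phi\circ\beta$ is neither CP nor co-CP. Its adjoint has the same properties and has input $A$. ∎

## IV. Communication over Authenticated Quantum Channels

This section allows a stronger adversary. A *channel with a causal adversary* consists of two channels, $\mathcal V_{A\to FZ}$ and $\mathcal W_{FE\to BY}$. In each use:

1. Alice inputs $A$, and the adversary receives $Z$.
2. The adversary supplies $E$.
3. Bob receives $B$, and the adversary receives $Y$.

The uses occur in sequence. The adversary has a quantum memory of any finite size and may apply any channel to what she holds. A fixed channel from $Z$ to $E$ describes the absence of an attack and determines the nominal channel $\mathcal N_{A\to B}$. A jammed channel is the case in which $Z$ and $Y$ are trivial and $\mathcal V=\mathrm{id}$.

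A strategy for $n$ uses induces a channel $\mathcal A:A^nG\to B^nG'$, where $G$ and $G'$ are the initial and final memories. We write $\mathcal A(\rho)$ for Bob's state when the strategy also fixes the state of $G$.

**Definition 2.** A *classical authentication code* consists of states $\rho_m$ on $A^n$ and a POVM $\{D_m\}\cup\{D_\perp\}$ on $B^n$. It has error at most $\varepsilon$ if, for every $m$ and every strategy,

$$\mathrm{Tr}[D_m\mathcal N^{\otimes n}(\rho_m)]\ge1-\varepsilon,\qquad\sum_{m'\ne m,\perp}\mathrm{Tr}[D_{m'}\mathcal A(\rho_m)]\le\varepsilon .$$

A *quantum authentication code* consists of a channel $\mathcal E_{M\to A^n}$ and a trace non-increasing CP map $\mathcal D_{B^n\to M}$, which describes acceptance. It has error at most $\varepsilon$ if

$$\|\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E-\mathrm{id}_M\|_\diamond\le\varepsilon$$

and, for every strategy, there is a trace non-increasing CP map $\mathcal U_{G\to G'}$ with

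$$\|\mathcal D\circ\mathcal A\circ\mathcal E-\mathrm{id}_M\otimes\mathcal U\|_\diamond\le\varepsilon . \tag{6}$$

$C_{\rm Auth}$ and $Q_{\rm Auth}$ are the suprema of the rates, in bits and qubits per use, that are achievable with error tending to zero.

Condition (6) covers an adversary entangled with the message. It asks for no secrecy when Bob rejects.

**Definition 3.** A *beacon* of length $k$ consists of states $\rho_{\rm on},\rho_{\rm off}$ on $A^k$ and a test $T$ on $B^k$ such that

$$q:=\sup_{\mathcal A}\mathrm{Tr}[T\mathcal A(\rho_{\rm off})]\;<\;p:=\mathrm{Tr}[T\mathcal N^{\otimes k}(\rho_{\rm on})].$$

The adversary may be able to switch a beacon off, but she cannot fully switch it on.

**Theorem 3 (Zero or full capacity).** *Consider a finite-dimensional channel with a causal adversary. If it has a beacon, then $C_{\rm Auth}=C(\mathcal N)>0$ and $Q_{\rm Auth}=Q(\mathcal N)$. Otherwise every authentication code for at least one bit or one qubit has error at least $1/2$.*

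We use two lemmas.

**Lemma 2 (Short code).** *If a beacon exists, there is a constant $c$ such that, for every $b\ge1$, $b$ bits can be authenticated in $cb$ uses with error at most $2^{-b}$.*

*Proof.* Suppose Alice sends a product of on-blocks and off-blocks, and Bob applies $T$ to each block. Conditioning on Bob's earlier outcomes only changes the state of the adversary's memory, and $q$ is a supremum over all such states. Hence an off-block passes with conditional probability at most $q$, whatever the earlier outcomes were.

Repeat the beacon $r$ times, and let it pass if at least $r(p+q)/2$ copies pass. By the Azuma–Hoeffding inequality, a large constant $r$ gives a beacon with $q\le2^{-16}$ and $p\ge1-2^{-16}$. We use this beacon from now on.

Take the code of Fact 5. Send each code bit $0$ as (on, off) and each code bit $1$ as (off, on). Call a message *plausible* if fewer than $N/8$ of its $N$ on-blocks fail. Bob outputs the plausible message if there is exactly one, and otherwise rejects.

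Suppose $m$ is sent and $m'\ne m$ is plausible. At least $N/4$ on-blocks of $m'$ are off-blocks of $m$, so at least $N/8$ off-blocks of $m$ have passed. By a union bound over sets of off-blocks, this has probability at most

$$2^N(2^{-16})^{N/8}=2^{-N}$$

under any strategy. Without an attack, $m$ is implausible with probability at most $2^{-N}$, by the same count. The error is therefore at most $2^{1-6b}\le2^{-b}$. ∎

For the second lemma, let $S$ consist of $s$ qubits, of which the last $t<s$ serve as traps. A *key* is a uniform pair $\kappa=(P_0,U)$, where $P_0$ is a Pauli operator and $U$ is as in Fact 3. It can be written with $5s$ bits. Define the isometry

$$\Gamma_\kappa:=P_0U\,(\mathbb I\otimes|0^t\rangle)$$

from $s-t$ qubits into $S$.

**Lemma 3.** *Let $V:SG\to SG'$ be an isometry. Put $\bar V:=2^{-s}\mathrm{Tr}_SV$ and $\Xi_\kappa:=\Gamma_\kappa^\dagger V\Gamma_\kappa-\mathbb I\otimes\bar V$. Then $\|\bar V\|\le1$ and*

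$$\mathbb E_\kappa[\Xi_\kappa^\dagger\Xi_\kappa]\preceq2^{-t}\,\mathbb I .$$

*Proof.* See Appendix A. ∎

### A. Proof of Theorem 3: achievability for classical messages

*Encoding strategy.* Take a code for $\mathcal N^{\otimes n}$ that carries $s$ bits with error $\varepsilon$. Write the message as a string $(m_0,m_1,\dots)$ of at most $s$ elements of $\mathbb F_{2^b}$, and let $h_a(m):=\sum_im_ia^i$. Alice first sends the codeword of $m$. She then draws a uniform $a\in\mathbb F_{2^b}$ and sends $(a,h_a(m))$ with the short code.

*Decoding strategy.* Bob obtains $\tilde m$ from the first $n$ outputs. He accepts it if the short code returns a pair $(\hat a,\hat h)$ with $h_{\hat a}(\tilde m)=\hat h$.

*Error analysis.* Without an attack, the error is at most $\varepsilon+2^{-2b}$. Under an attack, the short code returns a wrong pair with probability at most $2^{-2b}$. By causality, $\tilde m$ is independent of $a$. Counting the roots of a nonzero polynomial then gives

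$$\Pr\{\tilde m\ne m,\ h_a(\tilde m)=h_a(m)\}\le s2^{-b}.$$

With $b=\lceil\log(2s/\delta)\rceil$, the code has error at most $\varepsilon+\delta$ and needs $2cb$ extra uses. Taking $\delta=1/n$ achieves every rate below $C(\mathcal N)$. Lemma 2 also gives $C_{\rm Auth}\ge1/c>0$.

### B. Proof of Theorem 3: achievability for quantum messages

A key is longer than the block it protects. We therefore use one key for many blocks and reveal it at the end.

*Encoding strategy.* Fix $0<R<Q(\mathcal N)$ and an integer $L$. Let $(\mathcal E_0,\mathcal D_0)$ be a code for $\mathcal N^{\otimes\ell}$ that carries $s=\lfloor\ell R\rfloor$ qubits with error $\varepsilon_\ell\to0$. Put $t=\lceil\sqrt\ell\,\rceil$ and $b=5s$.

The message is $M=M_1\cdots M_L$, with $s-t$ qubits in each part. Alice draws one key $\kappa$. For $j=1,\dots,L$, she maps $M_j$ into a system $S_j$ with $\Gamma_\kappa$, applies $\mathcal E_0$ and transmits the result. Finally she sends $\kappa$ with the short code.

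*Decoding strategy.* Bob applies $\mathcal D_0$ to each block. If the short code returns a key $\hat\kappa$, he undoes the corresponding unitary on each $S_j$ and accepts if all traps read $0$. In every other case he rejects.

*Error analysis.* Without an attack, the error is at most $L\varepsilon_\ell+2^{1-b}$.

Now fix a strategy. By causality, it is a sequence of actions on successive blocks. Let $V_j:S_jG_{j-1}\to S_jG_j$ be a Stinespring isometry for the composition of $\mathcal E_0$, the action on block $j$, and $\mathcal D_0$. Here $G_0=G$, and $G_j$ contains the adversary's memory and all purifying systems introduced so far. The isometries $V_j$ do not depend on $\kappa$. Omitting identity factors, put

$$X_{j,\kappa}:=\Gamma_\kappa^\dagger V_j\Gamma_\kappa,\qquad X_\kappa:=X_{L,\kappa}\cdots X_{1,\kappa},\qquad\bar X:=\bar V_L\cdots\bar V_1 .$$

All of these are contractions, and $\bar X$ acts trivially on $M$. Telescoping gives

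$$X_\kappa-\bar X=\sum_{j=1}^LX_{L,\kappa}\cdots X_{j+1,\kappa}\,(X_{j,\kappa}-\bar V_j)\,\bar V_{j-1}\cdots\bar V_1 .$$

Let $|\psi\rangle$ be a unit vector on $M$, $G$ and a reference. The vector $\bar V_{j-1}\cdots\bar V_1|\psi\rangle$ does not depend on $\kappa$, so Lemma 3 applies to each term. Hence

$$\mathbb E_\kappa\big\|X_\kappa\psi X_\kappa^\dagger-\bar X\psi\bar X^\dagger\big\|_1\le2\,\mathbb E_\kappa\big\|(X_\kappa-\bar X)|\psi\rangle\big\|\le2L\,2^{-t/2}. \tag{7}$$

Let $\mathcal B_\kappa:G_L\to G'$ be the trace non-increasing CP map for the event that Alice sends $\kappa$ in the last block and Bob recovers it. This map includes discarding the purifying systems.

Lemma 2 holds for every state of the adversary's memory. The part of Bob's accepted state that comes from a wrong key therefore has trace at most $2^{-b}$. The remaining part is $\mathbb E_\kappa\mathcal B_\kappa(X_\kappa\psi X_\kappa^\dagger)$. Define

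$$\mathcal U(\cdot):=\mathbb E_\kappa\,\mathcal B_\kappa(\bar X\cdot\bar X^\dagger).$$

By (7), condition (6) holds with error $2^{-b}+2L2^{-t/2}$.

Both errors vanish as $\ell\to\infty$. The code carries $L(s-t)$ qubits in $L\ell+5cs$ uses, and intermediate lengths are reached by adding idle uses. Its rate tends to $LR/(L+5cR)$. Letting $L\to\infty$ and then $R\to Q(\mathcal N)$ proves achievability.

### C. Proof of Theorem 3: converse

If rejection is replaced by an arbitrary output, an authentication code becomes an ordinary code for $\mathcal N$. Hence $C_{\rm Auth}\le C(\mathcal N)$ and $Q_{\rm Auth}\le Q(\mathcal N)$.

A classical code with messages $0,1$ and error below $1/2$ gives the beacon $\rho_{\rm on}=\rho_1$, $\rho_{\rm off}=\rho_0$, $T=D_1$. A quantum code with error below $1/2$ gives one in the same way, with $\rho_i=\mathcal E(|i\rangle\langle i|)$ and $T=\mathcal D^\dagger(|1\rangle\langle1|)$. ∎

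The classical scheme above needs only logarithmically many extra uses. For jammed channels, the same is true of quantum messages.

**Lemma 4.** *Suppose a jammed channel has a beacon. Let $\delta\in(0,1/2)$ and $t=\lceil2\log(6/\delta)\rceil$. A code for $\mathcal N^{\otimes n}$ that carries $s>t$ qubits with error $\varepsilon$ yields an authentication code for $s-t$ qubits with error at most $\varepsilon+\delta$. It needs $O(\log((n+s)/\delta))$ extra uses, with a constant that depends only on the channel.*

*Proof.* See Appendix B. ∎

## V. Proof of Theorems 1 and 2

### A. Construction of a beacon

**Lemma 5.** *A jammed channel has a beacon if and only if it fails to be $n$-overwritable for some $n$.*

*Proof.* If (2) holds for $\rho'=\rho_{\rm on}$, then $q\ge p$. So an $n$-overwritable channel has no beacon of length $n$.

Conversely, suppose no $\sigma$ satisfies (2) for some state $\rho'$ on $A^n$, and put $\tau:=\mathcal N^{\otimes n}(\rho')$. Choose states $\rho_1,\dots,\rho_J$ that span $\mathcal L(A^n)$. By linearity and compactness,

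$$\gamma:=\min_\sigma\frac1J\sum_{j=1}^J\big\|\mathcal W^{\otimes n}(\rho_j\otimes\sigma)-\tau\big\|_2^2>0 .$$

On $N$ blocks of $n$ uses, take

$$\rho_{\rm on}:=\rho'^{\otimes N},\qquad\rho_{\rm off}:=\frac1J\sum_j\rho_j^{\otimes N}.$$

Let $\{O_a\}$ be a Hermitian orthonormal basis of $\mathcal L(B^n)$, and let $O_a^{(i)}$ act on block $i$. Define

$$\bar O_a:=\frac1N\sum_{i=1}^N\big(O_a^{(i)}-\mathrm{Tr}[O_a\tau]\,\mathbb I\big),\qquad H:=\sum_a\bar O_a^2\succeq0 .$$

Since $\sum_aO_a^2=(\dim B)^n\,\mathbb I$, independence of the blocks gives $\mathrm{Tr}[H\tau^{\otimes N}]\le(\dim B)^n/N$.

Now let the jammer use any state on $E^{nN}$, and let $\bar\sigma$ be the average of its $N$ block marginals. Let $\omega_j$ be Bob's state when Alice sends $\rho_j^{\otimes N}$. Variances are nonnegative, so

$$\mathrm{Tr}[H\omega_j]\ge\sum_a\big(\mathrm{Tr}[\bar O_a\omega_j]\big)^2=\big\|\mathcal W^{\otimes n}(\rho_j\otimes\bar\sigma)-\tau\big\|_2^2 .$$

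The average over $j$ is at least $\gamma$. For $N>(\dim B)^n/\gamma$, the test $T:=\mathbb I-H/\|H\|$ completes a beacon. ∎

### B. Proof of Theorem 1

Part (b) follows from Theorem 3 and Lemma 5.

An overwriting map is trace preserving and satisfies $\mathcal W\circ(\mathrm{id}\otimes\mathcal T)=\mathrm{Tr}\otimes\mathcal N$. If it is CP or co-CP, then $\sigma=\mathcal T^{\otimes n}(\rho')$ is a state that satisfies (2), for every $n$. Both capacities are then zero.

For (a), it remains to treat channels with no CP overwriting map. If $Q(\mathcal N)=0$, then $Q_{\rm Auth}=0=Q(\mathcal N)$. If $Q(\mathcal N)>0$, then $\mathcal N$ is distillable, and Lemma 1(i) shows that $n$-overwritability fails for some $n$. Lemma 5 and Theorem 3 give $Q_{\rm Auth}=Q(\mathcal N)$.

For (c), suppose $C_{\rm Auth}=0$, so that $\mathcal W$ is $n$-overwritable for all $n$. The distillable case is Lemma 1(i). The qubit case follows from Lemma 1(ii) and Fact 2. If the input is classical, let $\sigma_{x'}$ satisfy (2) for $n=1$ and $\rho'=|x'\rangle\langle x'|$. Then

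$$\mathcal T(\rho'):=\sum_{x'}\langle x'|\rho'|x'\rangle\,\sigma_{x'}$$

is a CP overwriting map. ∎

### C. Proof of Theorem 2

That (ii) implies (i) follows from Theorem 1(b) and Lemma 1(ii). For the other direction we encode a given map in a jammed channel.

Let $\mathcal P_{A\to B}$ be positive, trace preserving and not constant on states. Choose $\lambda\in(0,1]$ small enough that $\mathcal N:=\Delta_\lambda\circ\mathcal P$ is CP. Let $E:=\mathbb C|s_0\rangle\oplus B$, let $\Pi$ project onto the second summand, and define

$$\mathcal W_{\mathcal P}(\rho\otimes\sigma):=\langle s_0|\sigma|s_0\rangle\,\mathcal N(\rho)+\mathrm{Tr}[\rho]\,\Delta_\lambda(\Pi\sigma\Pi),\qquad\sigma_0:=|s_0\rangle\langle s_0| .$$

**Lemma 6.** *$\mathcal W_{\mathcal P}$ is $n$-overwritable if and only if $\mathcal P^{\otimes n}$ is positive. Its only positive overwriting map is $\mathcal P$.*

*Proof.* Clearly $\mathcal P$ is an overwriting map, which gives the "if" part.

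Suppose a state $\sigma$ satisfies (2). The $i$-th output marginal depends on the $i$-th input unless the $i$-th marginal of $\sigma$ has no weight on $|s_0\rangle$. Hence $\sigma$ is supported on $B^{\otimes n}$, and (2) reads

$$\Delta_\lambda^{\otimes n}(\sigma)=\Delta_\lambda^{\otimes n}\big(\mathcal P^{\otimes n}(\rho')\big).$$

Since $\Delta_\lambda$ is invertible, $\sigma=\mathcal P^{\otimes n}(\rho')$. Both remaining claims follow. ∎

Now let $\mathcal P_0$ be a non-trivial tensor-stable positive map with input dimension at most $d$. Put $K:=\mathcal P_0^\dagger(\mathbb I)$ and $A:=\mathrm{supp}(K)$. For every test $T$ we have $0\preceq\mathcal P_0^\dagger(T)\preceq K$, so $\mathcal P_0(X)$ depends only on the compression of $X$ to $A$. Define on $\mathcal L(A)$

$$\mathcal P(X):=\mathcal P_0(K^{-1/2}XK^{-1/2}). \tag{8}$$

This map is trace preserving and tensor-stable positive. It is non-trivial because $\mathcal P_0(X)=\mathcal P(K^{1/2}XK^{1/2})$. In particular it is not constant on states.

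By Lemma 6 and Theorem 1(b), $\mathcal W_{\mathcal P}$ has $C_{\rm Auth}=0$ but has no CP or co-CP overwriting map. So (i) fails whenever (ii) does. ∎

## VI. Applications

### A. The case of classical-quantum channels

The next corollary answers the question of [1] under the conventions of that paper.

**Corollary 1.** *Let $\{\rho_x^{(s)}:x\in\mathcal X,\ s\in\mathcal S\}$ be a finite family of states, with $s$ chosen arbitrarily at each use. If there are distributions $q_{x'}$ such that*

$$\sum_sq_{x'}(s)\,\rho_x^{(s)}=\rho_{x'}^{(s_0)}\quad\text{for all }x,x', \tag{9}$$

*then $C_{\rm Auth}=0$. Otherwise $C_{\rm Auth}=\max_{P_X}I[X;B_{(s_0)}]$, the Holevo capacity of $x\mapsto\rho_x^{(s_0)}$. The same holds for deterministic encoders and average error, with the state sequence chosen independently of the message.*

*Proof.* Condition (9) says that there is a CP overwriting map. The first claim therefore follows from Theorem 1 and the Holevo–Schumacher–Westmoreland theorem [18]. Appendix C treats deterministic encoders. ∎

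### B. The case of a classical jammer

**Corollary 2.** *If the jammer's input is classical, then $Q_{\rm Auth}=Q(\mathcal N)$.*

*Proof.* Let $\mathcal N^{(s)}$ be the channel selected by the symbol $s$, and fix a state $\rho$. If $\mathcal T$ is a positive overwriting map, then

$$\mathcal N(\rho')=\sum_s\mathrm{Tr}\big[\rho'\,\mathcal T^\dagger(|s\rangle\langle s|)\big]\,\mathcal N^{(s)}(\rho). \tag{10}$$

So $\mathcal N$ is entanglement breaking, and both capacities in the claim vanish. If there is no such map, apply Theorem 1(a). ∎

Entanglement can also be necessary for authenticating classical messages. Let $\mathcal N=\Delta_\lambda$ act on a qubit, with $1/3<\lambda\le1/\sqrt3$. Let a classical jammer be able to replace the output by any of the six Pauli eigenstates.

The Bloch ball of radius $\lambda$ lies in the octahedron spanned by these states, so the channel is $1$-overwritable. The jammer can therefore forge any codeword that is fully separable across uses. A code with at least two messages and one such codeword has error at least $1/2$.

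However, $\Delta_\lambda$ is not entanglement breaking, so (10) rules out every positive overwriting map. Theorem 1 gives $C_{\rm Auth}=C(\Delta_\lambda)>0$.

### C. Superactivation and unbounded block length

Consider two qubit instances of Lemma 6. The channel $\mathcal W_{\rm id}$, with $\lambda=1$, is a noiseless qubit channel on which the jammer can substitute her own qubit. The channel $\mathcal W_\theta$, with $\lambda=1/3$, has nominal channel $X\mapsto(X^T+\mathrm{Tr}[X]\,\mathbb I)/3$. Each has $C_{\rm Auth}=Q_{\rm Auth}=0$.

**Corollary 3.** *If a jammed channel $\mathcal W$ has a CP overwriting map, then both authentication capacities of $\mathcal W\otimes\mathcal W_{\rm id}$ are zero. Otherwise both are at least $1$. In particular, both are at least $1$ for $\mathcal W_\theta\otimes\mathcal W_{\rm id}$.*

*Proof.* A tensor product of CP overwriting maps is a CP overwriting map for the product channel. Conversely, if $\mathcal T$ is one for the product, then $\rho'\mapsto\mathrm{Tr}_{E_2}\mathcal T(\rho'\otimes\pi)$ is one for $\mathcal W$, where $E_2$ is the jammer's input to $\mathcal W_{\rm id}$.

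The nominal channel of the product has quantum capacity at least $1$, so Theorem 1 gives the first two claims. By Lemma 6, $\mathcal W_\theta$ has no CP overwriting map. ∎

Here the jammer may entangle her inputs to the two channels. By Theorem 1(c), two channels with classical inputs cannot superactivate each other.

**Corollary 4.** *For every $n$, there is a jammed channel with $\dim A=\dim B=2$ and $\dim E=3$ that is $n$-overwritable and has $C_{\rm Auth}=C(\mathcal N)>0$.*

*Proof.* Normalize the map in Fact 2 as in (8). The result $\mathcal P$ is neither CP nor co-CP, so its input is still a qubit. Its $n$-th tensor power is positive, but by Fact 2 it is not tensor-stable positive. Apply Lemma 6 and Theorem 1(b). ∎

## VII. Conclusion

Over a finite-dimensional jammed channel, quantum messages can be authenticated without a key at the full quantum capacity, unless one physical operation on the jammer's side overwrites the sender's input. For classical messages, a co-CP overwriting map is an obstruction too, and the difference between the two obstructions produces superactivation.

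We have not found a single-letter test for classical messages over a general undistillable channel with quantum input of dimension at least three. Theorem 2 shows that the natural test is correct exactly when no non-trivial tensor-stable positive map exists. With causal side information, our positivity criterion involves arbitrary block lengths. Adversaries with non-causal side information are not covered.

## Appendix

### A. Proof of Lemma 3

Expand $V=\sum_PP\otimes V_P$ in Pauli operators on $S$, so that $V_{\mathbb I}=\bar V$. Taking the partial trace of $V^\dagger V=\mathbb I$ gives $\sum_PV_P^\dagger V_P=\mathbb I$. In particular $\|\bar V\|\le1$.

Write $P_0PP_0=\chi_P(P_0)P$, where $\chi_P(P_0)=\pm1$. Then

$$\Xi_\kappa=\sum_{P\ne\mathbb I}\chi_P(P_0)\,\langle0^t|U^\dagger PU|0^t\rangle\otimes V_P .$$

For $P\ne P'$ we have $\mathbb E_{P_0}[\chi_P\chi_{P'}]=0$, so the cross terms in $\mathbb E[\Xi_\kappa^\dagger\Xi_\kappa]$ vanish.

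The operator $\langle0^t|U^\dagger PU|0^t\rangle$ is unitary if $U^\dagger PU$ is diagonal on all the traps, and it is zero otherwise. By Fact 3, the first case has probability

$$\frac{4^{s-t}2^t-1}{4^s-1}\le2^{-t}.$$

Therefore $\mathbb E[\Xi_\kappa^\dagger\Xi_\kappa]\preceq2^{-t}\sum_{P\ne\mathbb I}V_P^\dagger V_P\preceq2^{-t}\,\mathbb I$. ∎

### B. Proof of Lemma 4

Let $(\mathcal E_0,\mathcal D_0)$ be the given code. Let $V$ be a Stinespring isometry, with input $SE^n$, of $\mathcal D_0\circ\mathcal W^{\otimes n}\circ(\mathcal E_0\otimes\mathrm{id})$. This isometry is the same for every strategy, because the jammer only prepares $E^n$ from her memory, independently of the key.

The operators $\Xi_\kappa^\dagger\Xi_\kappa$ of Lemma 3 have norm at most $4$ and act in dimension at most $D:=2^s(\dim E)^n$. Draw $K:=2^t\lceil\log D\rceil$ keys independently. Fact 4, with $u=6K2^{-t}$, gives a failure probability at most $D^{-1/2}<1$. Hence some list of $K$ keys satisfies

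$$\frac1K\sum_{i=1}^K\Xi_{\kappa_i}^\dagger\Xi_{\kappa_i}\preceq6\cdot2^{-t}\,\mathbb I .$$

This inequality still holds after tensoring with the identity on the rest of the jammer's memory.

Make the list public, and run the scheme of Section IV-B with $L=1$. Alice draws her key from the list and sends only its index, which takes $b=\lceil\log K\rceil\ge t$ bits. By the same analysis, the error is at most $\varepsilon+2^{1-b}$ without an attack and at most $2^{-b}+2\sqrt6\,2^{-t/2}$ under one. Both are at most $\varepsilon+\delta$, and $cb=O(\log((n+s)/\delta))$. ∎

### C. Deterministic encoders in Corollary 1

Suppose (9) fails for some $x'$. In Lemma 5, take $n=1$ and $\rho'=|x'\rangle\langle x'|$, and let the $\rho_j$ be the basis states. These already give $\gamma>0$, since the input is classical. The only randomness used by the short code is then a uniform string $r$ of $O(b)$ symbols from $\mathcal X$.

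We modify the scheme of Section IV-A, with $b=\lceil2\log n\rceil$. The message is now a uniform pair $(u,a)$, where $u=(m_0,r,w)$. Here $m_0\in\mathbb F_{2^b}$ is the constant coefficient of $h_a(u)$, and $w$ holds the remaining bits. Alice sends $u$ with a deterministic code for the nominal channel. She then sends $(a,h_a(u))$ with the short code, using $r$ as its randomness. This encoder is deterministic.

Since $m_0$ is uniform, $(a,h_a(u))$ is independent of $r$. Lemma 2 therefore still bounds the average error of the last block. Also $a$ is independent of $u$ and of Bob's estimate of $u$, taken jointly. A wrong estimate thus has the same hash as $u$ with probability $O(n2^{-b})\to0$. Every rate below the Holevo capacity is achieved.

Suppose instead that (9) holds, and consider a code with at least two messages and average error at most $\varepsilon$ for every state sequence. The jammer draws a uniform message $m'$, with codeword $(x'_1,\dots,x'_n)$, and draws each $s_i$ independently from $q_{x'_i}$. Bob receives the nominal state of $m'$, whatever Alice sent. He therefore accepts a wrong message with probability at least $(1-\varepsilon)/2$. Some fixed state sequence does at least as well, so $\varepsilon\ge1/3$. ∎
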